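\documentclass{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\VT}{\mathbb{V}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\textnormal{Regret}_{\gamma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

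\title{The Price of the Horizon in Q-Learning with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the effective horizon $H=1/(1-\gamma)$ affects the regret of learning from a single trajectory with an arbitrary Bellman complete class of action-value functions. For a class of Bellman eluder dimension $d$ and log-cardinality $c$, we obtain regret $\Ot(\sqrt{dcHT}+dcH\min\{d,H\})$ over $T$ steps, together with a variance-dependent refinement. Measured in episodes of $H$ steps, this bound is horizon-free up to logarithms, and its leading term is the contextual bandit rate. A lower bound matches both terms in $d$, $H$ and $T$. Thus a long horizon can delay learning by a factor $\min\{d,H\}$, and no more. For kernel classes the delay disappears; in particular, a $D$-dimensional linear kernel has the optimal regret $\Ot(D\sqrt{HT})$ for every $T$. We also give bounds for average-reward and finite-horizon problems. The results are statistical: our algorithm enumerates the class.
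\end{abstract}

\section{Introduction}
Q-learning~\citep{watkins} looks for a function $f$ whose temporal differences
\begin{align}
\delta_t(f)=f(s_t,a_t)-r_t-\gamma\max_a f(s_{t+1},a)\label{eq:td}
\end{align}
have conditional mean zero. With kernels or neural networks this is done by regression. The regression is well specified when the Bellman backup of each candidate can be represented, a condition called \emph{Bellman completeness}.

\citet{liusu} analyzed a kernel version of Q-learning along one discounted trajectory. Write $H=1/(1-\gamma)$. For a $D$-dimensional linear kernel their regret bound is $\Ot(\sqrt{D^3H^5T})$, and it requires the backup of \emph{every} bounded function to be nearly representable. In tabular problems the correct dependence on the horizon and time is $\sqrt{HT}$~\citep{he21}. This rate has a simple meaning. If we count $K=T/H$ episodes and scale values to $[0,1]$, it becomes $\sqrt K$, so planning far ahead costs nothing. Whether this remains true for a learner that has only a Bellman complete class of value functions has, to our knowledge, been unknown. It is the value-based form of a question of \citet{jiangagarwal}.

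We answer it. Let $d$ be the Bellman eluder dimension and $c$ the log-cardinality of the class. Theorem~\ref{thm:main} gives
\begin{align}
\regret(T)/H=\Ot\left(\sqrt{dcK}+dc\min\{d,H\}\right).\label{eq:headline}
\end{align}
The first term is the rate for contextual bandits. The second term cannot be removed: Theorem~\ref{thm:lower} matches both terms with classes for which $c$ is logarithmic. Hence $\widetilde\Omega(d\min\{d,H\})$ episodes can be necessary before learning starts, whereas a bandit needs $\Ot(d)$ rounds. This delay is caused by nonlinearity. For kernel classes we remove it (Theorem~\ref{thm:kernel}), and improve the linear bound above to $\Ot(D\sqrt{HT})$ under a weaker assumption.

Sharp horizon dependence usually comes from weighting each sample by its estimated inverse variance. Bellman completeness says nothing about second moments, so these variances need not be learnable. We use three devices instead. An online \emph{filter} chooses weights that control the noise of all statistical tests at once, without estimating any individual variance. A drift argument shows that every surviving candidate has nearly the same noise as the optimal value function along the past trajectory. For kernels, a second family of tests measures Bellman errors over whole blocks of steps.

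\section{Related Work}
\subsection{Reinforcement Learning}
Horizon-free guarantees for tabular problems were obtained by \citet{wang20,zhangjidu} and sharpened by \citet{zhou26}, among others. They extend to linear mixture models~\citep{voful,zhougu} and to general classes of \emph{transition models}~\citep{huang,wang25}. Those results pay for the complexity of the model class, which can be unbounded when the value class is small. For finite-horizon time-homogeneous linear MDPs, \citet{zhang24} proved regret $\Ot(D^{5.5}\sqrt K+D^{6.5})$; see \citet{zhao26} for a recent account. Their argument uses the linearity of second moments.

Learning under Bellman completeness, with extra polynomial factors of $H$, is due to \citet{zanette} and \citet{golf}. We follow them in choosing optimistically from a version space. \citet{voql} obtained sharp rates for time-inhomogeneous problems, assuming that a wider family of backups and second moments is representable. On a single trajectory, optimal variance-dependent bounds are known for tabular problems~\citep{zamir}. The average-reward bounds with function approximation of \citet{wei21,he24} are at least linear in the bias span, while ours has its square root in the leading term. The best exponent of $T$ for rough kernels~\citep{vakili,hu} is a separate question, which we do not address.

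\subsection{Bandits and Forecasting}
The eluder dimension was introduced by \citet{russo}. For contextual bandits with unknown variances of total $\VT$, the bounds of \citet{jia,pacchiano} have leading term $d\sqrt{c\VT}$, and \citet{jia} prove a lower bound of order $\sqrt{d\VT}+d$. Our theorem at $\gamma=0$ closes this gap in $d$.

Several ingredients are borrowed. Clipped test functions with empirical variances come from \citet{voful}, and testing by betting is developed in \citet{betting}. Our filter is an instance of defensive forecasting~\citep{vovk}, with a guarantee in the spirit of online multicalibration~\citep{gupta}. Random restarts in continuing problems appear in \citet{xu}, and total variance arguments in \citet{azar}.

\section{Preliminaries}
We write $a\lesssim b$ or $a=\Oh(b)$ if $a\le Cb$ for an absolute constant $C$, and $\Ot$ also hides logarithms. Let $\clip(x)=\max\{-1,\min\{1,x\}\}$. The span of a function is its supremum minus its infimum. All proofs are in the appendix.

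\subsection{Concentration}
Let $(\mathfrak F_t)$ be a filtration, let $\E_t$ and $\Var_t$ condition on $\mathfrak F_t$, and let $c\ge1$.

\begin{lemma}\label{lem:conc}
Let $X_t$ be $\mathfrak F_{t+1}$-measurable. Each statement below holds with probability at least $1-2e^{-c}$, simultaneously for all $n$.
\begin{enumerate}
\item[\textnormal{(I).}] If $|X_t|\le1/2$, then $\big|\sum_{t\le n}(X_t-\E_tX_t)\big|\le\sum_{t\le n}X_t^2+c$.
\item[\textnormal{(II).}] If $X_t\in[0,M]$, then each of $\sum_{t\le n}X_t$ and $\sum_{t\le n}\E_tX_t$ is at most twice the other plus $4Mc$.
\end{enumerate}
\end{lemma}

A bounded process with little upward drift cannot accumulate much variance.

\begin{lemma}\label{lem:drift}
Let $X_t$, $u_t\ge0$ and $\omega_t\in[0,1]$ be $\mathfrak F_t$-measurable, with $\omega_0=0$. Suppose $X_t$ stays in a fixed interval of length $M$ and $\E_tX_{t+1}-X_t\le u_t$. With probability at least $1-4e^{-c}$, for all $n$,
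\[
\sum_{t\le n}\omega_t\Var_t(X_{t+1})\le4M^2\sum_{t\le n}(\omega_t-\omega_{t-1})_++8M\sum_{t\le n}\omega_tu_t+36M^2c.
\]
\end{lemma}

\subsection{Eluder Dimension}
\begin{definition}[\citealp{russo,golf}]
A list $(z_1,b_1),\dots,(z_n,b_n)$ of points and functions is an \emph{$\alpha$-eluder sequence} if $|b_i(z_i)|>\alpha$ and $\sum_{j<i}b_i(z_j)^2\le\alpha^2$ for all $i$. The eluder dimension of a class at scale $\alpha_0$ is the greatest length of an $\alpha$-eluder sequence with $\alpha\ge\alpha_0$ and all $b_i$ in the class.
\end{definition}

\begin{lemma}\label{lem:count}
Let $n\ge1$, and let $(z_t,b_t,w_t)_{t\in I}$ be a finite sequence with $w_t\in[0,1]$ such that, for all $t\in I$,
\[
|b_t(z_t)|>\alpha,\qquad\sum_{j\in I,\,j<t}w_j\min\{b_t(z_j)^2/\alpha^2,1\}\le n.
\]
\begin{enumerate}
\item[\textnormal{(I).}] If the $b_t$ lie in a class of eluder dimension at most $d$ at scale $\alpha$, then $\sum_{t\in I}w_t\le4dn$.
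\item[\textnormal{(II).}] If $w_t=1$, the $z_t$ lie in a Hilbert space, and the $b_t$ are linear functionals of norm at most $\Lambda$, then $|I|\le10n\ln\det\big(\mathrm{Id}+\frac{\Lambda^2}{n\alpha^2}\sum_{t\in I}z_t\otimes z_t\big)$.
\end{enumerate}
\end{lemma}

\subsection{A Filter for Unknown Variances}
Consider the following game with parameters $v,M>0$. In round $t$ we see memberships $x_t(1),\dots,x_t(N)\in[0,1]$ in $N$ groups, choose a weight $w_t\in[0,1]$, and only then see $y_t\in[0,M]$. In our application a group is a test and $y_t$ is a squared error. We want every group to have weighted average error about $v$ or less, and we want to discard little weight.

\begin{lemma}[Filter]\label{lem:filter}
There is a deterministic rule such that, for every input sequence, every $n$ and every group $i$,
\begin{align}
\sum_{t\le n}w_tx_t(i)y_t&\le4v\sum_{t\le n}w_tx_t(i)+4M\ln(N+1),\label{eq:keep}\\
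v\sum_{t\le n}(1-w_t)&\le4\sum_{t\le n}y_t+4M\ln(N+1).\label{eq:drop}
\end{align}
If $v\ge M$, the rule is $w_t=1$.
\end{lemma}

\section{Setup}\label{sec:setup}
The learner follows one trajectory of a Markov decision process (MDP) with a measurable state space and a finite action set of any size. At step $t$ it picks $a_t$ and observes a reward $r_t\in[0,1]$ and a state $s_{t+1}$. Their unknown joint law depends only on $z_t=(s_t,a_t)$. From now on $\E_t$ conditions on everything up to the choice of $a_t$. Define
\[
V_f(s)=\max_af(s,a),\qquad(\T f)(z)=\E[r_t+\gamma V_f(s_{t+1})\mid z_t=z].
\]
Let $Q_*=\T Q_*$ and $V_*=V_{Q_*}$ be the optimal values. We use the regret of \citet{liusu}, and the variance accumulated along the trajectory:
\[
\regret(T)=(1-\gamma)\sum_{t=1}^T\Big(V_*(s_t)-\sum_{\tau\ge t}\gamma^{\tau-t}r_\tau\Big),\qquad
\VT=\sum_{t=1}^T\Var_t\big(r_t+\gamma V_*(s_{t+1})\big).
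\]
The regret never exceeds $T$.

The learner knows finite classes $\F$ and $\G$, and numbers $\epsilon\in[0,1]$ and $B\in[1,4H]$, such that:
\begin{enumerate}
\item[(A1)] Some $f_*\in\F$ satisfies $\|f_*-Q_*\|_\infty\le\epsilon$.
\item[(A2)] For each $f\in\F$, some unknown $g_f\in\G$ satisfies $\|g_f-\T f\|_\infty\le\epsilon$.
\item[(A3)] Each $f\in\F$ has $\|f\|_\infty\le2H$ and span at most $B$.
\end{enumerate}
The first two conditions are approximate realizability and generalized completeness~\citep{golf}. The span condition is automatic for $B=4H$. Infinite classes are handled by taking nets.

Let $b_f=f-g_f$, and let $d\ge1$ bound the eluder dimension of $\{b_f:f\in\F\}$ at scale $1/T$. For $\epsilon=0$ this is the Bellman eluder dimension with respect to point masses, which is the version we mean throughout. Note that $|\delta_t(f)|\le4B$ and $|b_f|\le5B$. For a failure probability $p\in(0,1)$ and a large absolute constant $C_0$, put
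\[
c=C_0\ln(2|\F||\G|T/p),\qquad\ell=\log_2(2T).
\]

\section{Algorithm}
Filtered Q-learning (Algorithm~\ref{alg:main}) keeps a set $\F_t$ of surviving candidates. A \emph{test} of $f$ places a stake $\kappa_t$, with $|\kappa_t|\le1/(32B)$, before the transition at step $t$ is seen. Its \emph{score} after $t$ steps is
\[
\sum_{j\le t}\big(\kappa_j\delta_j(f)-\kappa_j^2\delta_j(f)^2-2\epsilon|\kappa_j|\big).
\]
A candidate is removed when one of its scores exceeds $c$. Below, $\alpha$, $v$ and $\mu$ range over the grid $\{2^i:i\in\mathbb Z,\ |i|\le20\ell\}$, subject to $\mu\le1/(32B)$. The disagreement among survivors is
\[
\chi_t=\max_{f,f'\in\F_t}(V_f-V_{f'})(s_t).
\]

\paragraph{Filtered tests.} For each $\alpha$, $v$, $f'\in\F$ and $\theta\in\{0,1\}$, run the filter of Lemma~\ref{lem:filter} with $M=20B^2$, groups $(f,g)\in\F\times\G$, and inputs
\[
x_t(f,g)=\clip\big((f-g)(z_t)/\alpha\big)^2,\qquad y_t=\delta_t(f')^2+\theta\min\{\chi_{t+1},2B\}^2.
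\]
Each filter, each $g\in\G$ and each $\mu$ give a test of $f$ with stakes $\kappa_t=\mu w_t\clip((f-g)(z_t)/\alpha)$.

\paragraph{Block tests.} The algorithm runs in epochs of random length. Cut each epoch into consecutive blocks of $\lfloor B\rfloor$ steps, the last possibly shorter. Each $g\in\G$ and each $\mu$ give a test of $f$ with stakes
\[
\kappa_t=\mu\,\iota_t\sign\big((f-g)(z_t)\big),\qquad
\iota_t=\min\Big\{1,\ \frac1B\sum_{j\le t\text{ in the block of }t}|f-g|(z_j)\Big\}.
\]

\begin{algorithm}[t]
\caption{Filtered Q-Learning}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $T,\gamma,\F,\G,B,\epsilon,p$. \textbf{Initialize:} $\F_1=\F$.
\For{$t=1,2,\dots$}
\State If $t=1$, or else with probability $1/H$, start a new epoch and set $\hat f\in\argmax_{f\in\F_t}V_f(s_t)$.
\State Choose $a_t\in\argmax_a\hat f(s_t,a)$, breaking ties by a fixed rule.
\State Compute all filter weights and stakes. Then observe $r_t$ and $s_{t+1}$.
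\State Let $\F_{t+1}$ be the set of $f\in\F_t$ whose scores are all at most $c$, or $\F_t$ if there is no such $f$.
\State Report $y_t$ to each filter.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm needs neither $d$ nor any variance. Its running time is polynomial in $T$, $|\F|$, $|\G|$ and the number of actions.

\section{Main Results}
\begin{theorem}\label{thm:main}
Under \textnormal{(A1)--(A3)}, with probability at least $1-p$, Algorithm~\ref{alg:main} satisfies
\[
\regret(T)\lesssim\ell^2\Big(\sqrt{dc\,\VT}+dc\big(H+B\min\{d,H\}\big)+\epsilon\sqrt d\,T\Big),
\qquad\VT\lesssim BT+B^2c.
\]
\end{theorem}

Taking $B=4H$ and $\epsilon=0$ gives~\eqref{eq:headline}. If the MDP is also deterministic, then $\VT=0$ and the regret is $\Ot(dcH\min\{d,H\})$. If $\gamma=\epsilon=0$, we get $\Ot(\sqrt{dc\VT}+dc)$ for contextual bandits. This allows adaptive contexts and noise, since the state may record the history.

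\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $H\ge2$ and integers $d\ge2$, $T\ge1$, there are classes with $|\F|\le d^2$ and $|\G|\le d^4$, and a finite family of MDPs with known deterministic rewards, such that:
\begin{enumerate}
\item[\textnormal{(I).}] Each MDP satisfies \textnormal{(A1)--(A3)} with $\epsilon=0$ and $B=H$, and has Bellman eluder dimension at most $d$ at every scale.
\item[\textnormal{(II).}] Every algorithm has, on one of these MDPs,
\[
\E[\regret(T)]\ge\frac{\min\big\{T,\ \sqrt{dHT}+dH\min\{d,H\}\big\}}{C\ln^6(2d)}-CH.
\]
\end{enumerate}
\end{theorem}

For classes of these sizes, the two theorems determine the minimax regret up to logarithms once $T/H$ exceeds a power of $\ln(2d)$. In particular, for $H\le d$ the number of episodes needed to learn grows linearly with $H$.

Kernel classes escape the second term. Let $\Hk$ be the reproducing kernel Hilbert space of a kernel with $\Kk(z,z)\le1$, and let $\Kk_z=\Kk(z,\cdot)$. For $\lambda>0$ put
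\[
\Gamma_\lambda=1+\ln\det\big(\mathrm{Id}+\lambda^{-1}[\Kk(z_i,z_j)]_{i,j\le T}\big).
\]
Apart from the added $1$, this is the pseudo dimension of \citet{liusu}.

\begin{theorem}\label{thm:kernel}
Assume \textnormal{(A1)--(A3)}, and let $\F$ and $\G$ lie in the centered ball of radius $\Lambda$ in $\Hk$. With probability at least $1-p$, Algorithm~\ref{alg:main} satisfies, for all $\lambda>0$,
\[
\regret(T)\lesssim\ell\Big(\sqrt{\Gamma_\lambda T(Bc+\lambda\Lambda^2)}+\epsilon\sqrt{\Gamma_\lambda}\,T+H(\Gamma_\lambda+c)\Big).
\]
If $B\ge H$, the last term can be omitted.
\end{theorem}

Call an MDP \emph{$(\Lambda,\epsilon_0)$-complete}, for $\Lambda\ge1$, if there is a known subset $\mathcal Q$ of this ball such that the members of $\mathcal Q$ are bounded by $2H$, one of them is uniformly within $\epsilon_0$ of $Q_*$, and each $\T f$ with $f\in\mathcal Q$ is uniformly within $\epsilon_0$ of the ball. Uniform $1/T$-nets of $\mathcal Q$ and of the ball then satisfy (A1)--(A3) with $\epsilon=\epsilon_0+1/T$ and $B=4H$. (If $\epsilon>1$, the bounds below are trivial.) We take $\lambda=\Lambda^{-2}$.

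\begin{corollary}[Linear kernels]\label{cor:linear}
For a $(\Lambda,\epsilon_0)$-complete MDP with a $D$-dimensional linear kernel, $\Gamma_\lambda$ and $c$ are $\Ot(D)$. Hence, with probability at least $1-p$,
\[
\regret(T)=\Ot\big(D\sqrt{HT}+\epsilon_0\sqrt D\,T\big).
\]
\end{corollary}

The first term is optimal. \citet{zhouhegu} prove a lower bound $\Omega(D\sqrt{HT})$, in our normalization and for large $T$, on two-state MDPs whose transition probabilities are affine in the action.

For the kernel $e^{-\eta\|z-z'\|^2}$ on the unit ball of $\mathbb R^n$, both $\Gamma_\lambda$ and the log-size of the nets are $\Ot(D)$ with $D=(\Oh(\eta+\ln(2\Lambda T)))^n$. These estimates are due to \citet{altschuler,jezequel,kuhn} and are collected in \citet[Section 3]{liusu}.

\begin{corollary}[Gaussian RBF kernels]
With this value of $D$, the bound of Corollary~\ref{cor:linear} holds for the Gaussian RBF kernel.
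\end{corollary}

\begin{remark}
The model of \citet{liusu}, with norm bound $\rho$ and error $\epsilon'$, is $(3\rho H,3H\epsilon')$-complete whenever $3H\epsilon'\le1$. Take $\mathcal Q$ to be all functions in the ball that are bounded by $2H$. For linear kernels we get $\Ot(D\sqrt{HT}+\epsilon'H\sqrt D\,T)$. Their bound at $\lambda=1$ is $\Ot\big(H^{5/2}((\rho+D)\sqrt{DT}+\epsilon'DT)\big)$.
\end{remark}

Keeping $B$ separate from $H$ lets us treat average rewards. Suppose that $J+h(s)=\max_a\E[r+h(s')\mid s,a]$ for a constant $J$ and a function $h$ whose span is at most a known $S\ge1$.

\begin{corollary}[Average reward]\label{cor:average}
Suppose that for each $H\le T$ the learner has classes satisfying \textnormal{(A1)--(A3)} with $B=\Oh(S)$ and $\epsilon\le1/T$, and knows common bounds $d$ and $c$. For a suitable $H$, with probability at least $1-p$,
\[
TJ-\sum_{t\le T}r_t=\Ot\big(\sqrt{dcST}+d^2cS\big).
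\]
For nets of $D$-dimensional linear classes the bound improves to $\Ot(D\sqrt{ST})$.
\end{corollary}

The linear rate matches the lower bound of \citet{wu}.

Finally, consider $K$ episodes of exactly $H$ undiscounted steps, so that $T=KH$. The dynamics do not depend on time, initial states are arbitrary, and the total reward of an episode is at most $1$. The state after the last action is observed. Let $Q_m\in[0,1]$ be the optimal action values with $m$ steps left. Regret is now the sum over episodes of the optimal value minus the value of the policy played.

\begin{theorem}[Finite horizon]\label{thm:finite}
Let $0\in\F\subseteq\G$, where the members of $\F$ take values in $[0,1]$. Suppose each $Q_m$ is uniformly within $1/T$ of $\F$, and \textnormal{(A2)} holds with $\gamma=1$ and $\epsilon=1/T$. Let $d\ge1$ be a known bound on the eluder dimension of $\G-\G$ at scale $1/T$. Then some algorithm has regret $\Oh(\ell^2d^{3/2}\sqrt{cK})$ with probability at least $1-p$.
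\end{theorem}

For linear classes this is $\Ot(D^2\sqrt K)$ under Bellman completeness alone. We do not claim that its dependence on $d$ is optimal.

\section{Where Next}
The main limitation is computational. A net of a $D$-dimensional class is exponentially large, so our algorithm does not inherit the polynomial running time of kernelized Q-learning. Polynomial-time learning under linear Bellman completeness is now known~\citep{golowich,fan}, with guarantees polynomial in $H$. It would be useful to combine those methods with our rates. Two statistical questions also remain: whether the factor $c$ is needed in the second term of~\eqref{eq:headline}, and what the right power of $d$ is in Theorem~\ref{thm:finite}.

\appendix

\section{Proof of Lemma~\ref{lem:filter}}
The case $v\ge M$ is immediate, so let $v<M$. Maintain numbers $W_0,\dots,W_N$, all initially $1$. In round $t$ play
\[
w_t=\frac{W_0}{W_0+\sum_{i\ge1}W_ix_t(i)}.
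\]
After seeing $y_t$, update
\[
W_i\leftarrow W_i\Big(1+w_tx_t(i)\frac{y_t-v}{2M}\Big)\quad(i\ge1),\qquad
W_0\leftarrow W_0\Big(1+(1-w_t)\frac{v-y_t}{2M}\Big).
\]
The numbers stay positive. Their sum does not change, because $w_t\sum_{i\ge1}W_ix_t(i)=(1-w_t)W_0$. Hence $\ln W_i\le\ln(N+1)$ at all times. For $a,b\in[0,1/2]$ we have
\[
\ln(1+a-b)\ge\ln(1+a)+\ln(1-b)\ge a/2-2b.
\]
Applying this to each factor of $W_i$ gives~\eqref{eq:keep}. Applying it to $W_0$ gives~\eqref{eq:drop}.\qed

\section{Proof of Other Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the process $\exp\sum_{t\le n}(X_t-X_t^2-\E_tX_t)$ is a supermartingale. Ville's inequality for $X$ and $-X$ gives (I). For (II), apply (I) to $X_t/(2M)$, whose square is at most half of itself.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Rescale so that $X_t\in[0,1]$. Let $Y_t=1-X_t$ and $e_t=Y_{t+1}-Y_t$, so that $e_t^2=Y_{t+1}^2-Y_t^2-2Y_te_t$. Summation by parts, applied to $1-Y_t^2\in[0,1]$, gives
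\[
\sum\omega_t(Y_{t+1}^2-Y_t^2)\le U:=\sum(\omega_t-\omega_{t-1})_+.
\]
Lemma~\ref{lem:conc}(I) for $-\omega_tY_te_t/4$ gives
\[
-2\sum\omega_tY_te_t\le2\sum\omega_tu_t+\tfrac12\sum\omega_te_t^2+8c.
\]
Thus $\sum\omega_te_t^2\le2U+4\sum\omega_tu_t+16c$. Finish with $\Var_t(X_{t+1})\le\E_te_t^2$ and Lemma~\ref{lem:conc}(II).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Select each $t\in I$ independently with probability $w_t/(2n)$. Call a selected $t$ \emph{clean} if the sum of $\min\{b_t(z_j)^2/\alpha^2,1\}$ over selected $j<t$ is below $1$. By Markov's inequality, a selected index is clean with probability at least $1/2$. The clean indices form an $\alpha$-eluder sequence of expected length at least $\sum_tw_t/(4n)$. This proves (I).

For (II), let $\Sigma_t=(\alpha/\Lambda)^2\mathrm{Id}+\sum_{\text{clean }j<t}z_j\otimes z_j$. For clean $t$, Cauchy--Schwarz gives $\alpha^2<b_t(z_t)^2\le2\alpha^2\langle z_t,\Sigma_t^{-1}z_t\rangle$. So each clean index multiplies $\det(\Lambda^2\alpha^{-2}\Sigma_t)$ by at least $3/2$. Concavity of $\ln\det$ now yields
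\[
\frac{|I|}{4n}\ln\frac32\le\ln\det\Big(\mathrm{Id}+\frac{\Lambda^2}{2n\alpha^2}\sum_{t\in I}z_t\otimes z_t\Big).\qedhere
\]
\end{proof}

\section{Proof of Main Results}
\subsection{Common Steps}
Since $\regret(T)\le T$, we may assume that $T$ exceeds a large constant, that $H,c\le T$, and in Theorem~\ref{thm:main} that $d\le T$. Every value of $\alpha,v,\mu$ chosen below is then within a factor $2$ of the grid, and we round it without comment.

We apply Lemmas~\ref{lem:conc} and~\ref{lem:drift}, or Ville's inequality, to $\Oh(|\F|^2|\G|\ell^3)$ processes. Each is indexed by fixed members of $\F$, $\G$ and the grid. We work on the event that all these applications succeed, which has probability at least $1-p$. On this event the indices may be chosen after seeing the data.

\begin{lemma}\label{lem:test}
The candidate $f_*$ is never removed. If $f\in\F_t$, then every test of $f$ with $g=g_f$ satisfies
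\begin{align}
\sum_{j<t}|\kappa_j||b_f(z_j)|\le8\sum_{j<t}\kappa_j^2\sigma_j^2(f)+7\epsilon\sum_{j<t}|\kappa_j|+8c,
\qquad\sigma_j^2(f):=\Var_j(\delta_j(f)).\label{eq:test}
\end{align}
\end{lemma}
\begin{proof}
We have $\E_j\delta_j(f)=(f-\T f)(z_j)$. For $f_*$ its absolute value is at most $2\epsilon$, so Lemma~\ref{lem:conc}(I) bounds every score of $f_*$ by $c$.

For $g=g_f$, the stake $\kappa_j$ has the sign of $b_f(z_j)$. Lemma~\ref{lem:conc}(I) and the survival of $f$ give
\[
\sum|\kappa_j|(|b_f(z_j)|-\epsilon)\le\sum(\kappa_j\delta_j+\kappa_j^2\delta_j^2)+c\le2\sum\kappa_j^2\delta_j^2+2\epsilon\sum|\kappa_j|+2c.
\]
Also $\E_j\delta_j^2\le\sigma_j^2+4B(|b_f(z_j)|+\epsilon)$. By Lemma~\ref{lem:conc}(II) and $|\kappa_j|\le1/(32B)$,
\[
2\sum\kappa_j^2\delta_j^2\le4\sum\kappa_j^2\sigma_j^2+\tfrac12\sum|\kappa_j|(|b_f(z_j)|+\epsilon)+2c.
\]
Combine the two displays.
\end{proof}

Let $\Delta_t=V_*(s_t)-Q_*(z_t)\ge0$ and $\xi_t=r_t+\gamma V_*(s_{t+1})-Q_*(z_t)$. The $\xi_t$ are martingale differences bounded by $4B$, since $Q_*$ has span at most $3B$. Exchanging sums shows that $\regret(T)$ is within $H$ of $\sum_{t\le T}((1-\gamma)V_*(s_t)-r_t)$. The summand equals $\Delta_t-\xi_t+\gamma(V_*(s_{t+1})-V_*(s_t))$. Hence, for any algorithm,
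\begin{align}
\Big|\regret(T)-\sum_{t\le T}(\Delta_t-\xi_t)\Big|\le2H.\label{eq:gaps}
\end{align}
The process $\gamma V_*(s_t)$ has upward drift at most $1$. So Lemma~\ref{lem:drift} gives $\VT\lesssim BT+B^2c$.

Let epoch $k$ start at time $t_k$ and use the candidate $\hat f_k$, with greedy policy $\pi_k$. For $t$ in epoch $k$ we consider two choices of error:
\[
\text{(a)}\quad\varrho_t=|b_{\hat f_k}(z_t)|,\qquad\qquad\text{(b)}\quad\varrho_t=\max_{f\in\F_{t_k}}|b_f(z_t)|.
\]
Call $t$ \emph{early} if the sum of $\varrho_j$ over the preceding steps of its epoch is at most $H$. Define
\[
R=\sum_{\text{early }t\le T}\varrho_t,\qquad\bar R=R+\epsilon T+Hc.
\]

\begin{lemma}\label{lem:reduce}
Under either choice, $\sum_{t\le T}\Delta_t\lesssim\bar R$ and $\regret(T)\lesssim\bar R+\sqrt{c\VT}$. Under choice \textnormal{(b)}, also $\sum_{t\le T}\chi_t\lesssim H\bar R$.
\end{lemma}
\begin{proof}
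Let $R_k\le21H$ be the sum of $\varrho_t$ over all early steps of epoch $k$. Let $\E^k$ condition on the history at the start of that epoch. The function $U=V_{\hat f_k}-V^{\pi_k}$ satisfies $|U|\le3H$ and, during the epoch,
\begin{align}
U(s_t)\le\varrho_t+\epsilon+\gamma\E_tU(s_{t+1}).\label{eq:unroll}
\end{align}
Under (b) the same holds for $U=V^{\pi_k}-V_f$ with any $f\in\F_{t_k}$, because $V_f(s_t)\ge f(z_t)$.

An epoch continues with probability $\gamma$ at each step. Unroll~\eqref{eq:unroll} until the epoch ends or a step is not early. The latter requires $R_k>H$, so
\[
U(s_{t_k})\le\E^kR_k+\epsilon H+3H\,\E^k\one\{R_k>H\}\le e_k:=4\E^kR_k+\epsilon H.
\]
By optimism, $(V_*-V^{\pi_k})(s_{t_k})\le e_k+\epsilon$. Under (b) we also get $\chi_{t_k}\le2e_k$. By Lemma~\ref{lem:conc}(II), $\Oh(T/H+c)$ epochs start by time $T$. The same lemma, with $\sum_kR_k\le R+21H$, gives $\sum_k(e_k+\epsilon)\lesssim\bar R$ over these epochs.

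Next let $X_t=(V_*-V^{\pi_k})(s_t)\in[0,H]$ during epoch $k$, and set it to $0$ when the epoch ends. Then $\E_tX_{t+1}=X_t-\Delta_t$, and therefore
\[
\E_t[1+X_{t+1}/H]\le(1+X_t/H)\,e^{-\Delta_t/(2H)}.
\]
Iterating gives $\E^k\exp\big(\sum_{t\text{ in epoch }k}\Delta_t/(2H)\big)\le\exp(X_{t_k}/H)$. Ville's inequality across epochs yields $\sum_{t\le T}\Delta_t\le2\sum_kX_{t_k}+2Hc\lesssim\bar R$.

Lemma~\ref{lem:conc}, applied to $\mu\xi_t$ and $\xi_t^2$ with the best $\mu$, gives $|\sum_{t\le T}\xi_t|\lesssim\sqrt{c\VT}+Bc$. The regret bound follows from~\eqref{eq:gaps}.

Finally, $\chi_t\le4H$ is determined before the restart coin at time $t$ is tossed. So Lemma~\ref{lem:conc}(II) gives $\sum_{t\le T}\chi_t/H\lesssim\sum_k\chi_{t_k}+Hc\lesssim\bar R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We use choice (b) and the filters with $f'=f_*$. For $\theta\in\{0,1\}$, let $y_t^\theta$ be their input and put $Y_\theta=B^2c+\sum_{t\le T}y_t^\theta$. Since $|\delta_t(f_*)+\xi_t|\le2\epsilon$, Lemmas~\ref{lem:conc} and~\ref{lem:reduce} give
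\begin{align}
Y_0\lesssim\VT+\epsilon^2T+B^2c,\qquad Y_1\lesssim Y_0+BH\bar R.\label{eq:Y}
\end{align}
Define
\[
Z_0=B\big(\bar R+\sqrt{cY_0}\big),\qquad Z_1=B^2c.
\]
Both are at least $B^2c$. In Steps 1 and 2 we fix $t\le T$ and $f\in\F_t$, and all sums run over $j<t$.

\paragraph{Step 1: the noise of a survivor.} For a filter with parameters $(\alpha,v,f_*,\theta)$, put $\omega_j=w_jx_j(f,g_f)$. We claim that
\begin{align}
\sum\omega_j\sigma_j^2(f)\lesssim\sum\omega_jy_j^\theta+Z_\theta.\label{eq:transfer}
\end{align}
Let $X_j=\gamma(V_f-V_{f_*})(s_j)$, which stays in a fixed closed interval of length $2B$. Then
\begin{align}
\sigma_j^2(f)\le2\E_j[\delta_j(f_*)^2]+2\Var_j(X_{j+1}).\label{eq:split}
\end{align}
Lemma~\ref{lem:conc}(II) handles the first term, so it remains to treat the second.

Suppose $\theta=1$. Centering at the point of the interval nearest to zero shows that $\Var_j(X_{j+1})\le\E_j[\min\{|X_{j+1}|,2B\}^2]$. Both $f$ and $f_*$ belong to $\F_{j+1}$, so $|X_{j+1}|\le\chi_{j+1}$. Lemma~\ref{lem:conc}(II), applied to $\omega_j\min\{|X_{j+1}|,2B\}^2$, proves~\eqref{eq:transfer}.

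Suppose $\theta=0$. Using $f(z_j)\le V_f(s_j)$ and $f_*(z_j)\ge V_{f_*}(s_j)-\Delta_j-2\epsilon$, we get
\[
\E_jX_{j+1}=(\T f-\T f_*)(z_j)\le(V_f-V_{f_*})(s_j)+\Delta_j+|b_f(z_j)|+5\epsilon.
\]
So the upward drift of $X$ is at most $H^{-1}(V_f-V_{f_*})_+(s_j)+\Delta_j+|b_f(z_j)|+5\epsilon$. The first term is at most $\chi_j/H$. With $A=\sum|b_f(z_j)|$, Lemmas~\ref{lem:drift} and~\ref{lem:reduce} give
\begin{align}
\sum\Var_j(X_{j+1})\lesssim B(\bar R+A).\label{eq:diffvar}
\end{align}
To bound $A$, use a test with $v\ge20B^2$ and $\alpha\le1/T$. It has $w_j=1$, and $|b\clip(b/\alpha)|\ge|b|-\alpha$ for every real $b$. So \eqref{eq:test}, \eqref{eq:split} and~\eqref{eq:diffvar} yield
\[
\mu(A-1)\lesssim\mu^2(Y_0+B\bar R+BA)+\mu\epsilon T+c.
\]
Take $\mu$ to be a small constant times $\sqrt{c/Y_0}\le1/B$. The term containing $A$ on the right is absorbed, and $A\lesssim\bar R+\sqrt{cY_0}$. Thus~\eqref{eq:diffvar} is $\Oh(Z_0)$, which proves the claim.

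\paragraph{Step 2: the past errors of a survivor.} Let $n=\sum\omega_j$. By~\eqref{eq:keep} and~\eqref{eq:transfer}, $\sum\omega_j\sigma_j^2(f)\lesssim vn+Z_\theta$. The corresponding filtered test satisfies
\[
|\kappa_j||b_f(z_j)|\ge\mu\alpha\omega_j,\qquad\kappa_j^2\le\mu^2\omega_j,\qquad\sum|\kappa_j|\le\mu\sqrt{Tn}.
\]
Hence~\eqref{eq:test} gives $\mu\alpha n\lesssim\mu^2(vn+Z_\theta)+\mu\epsilon\sqrt{Tn}+c$. Taking $\mu$ to be a small constant times $\min\{\alpha/v,\sqrt{c/Z_\theta}\}$, we obtain
\begin{align}
\alpha n\lesssim\frac{cv}\alpha+\sqrt{cZ_\theta}+\frac{\epsilon^2T}\alpha.\label{eq:past}
\end{align}

\paragraph{Step 3: counting.} Fix a grid point $\alpha$ with $\max\{1/T,\epsilon\sqrt d\}\le\alpha\le5B$. Let $I$ be the set of early $t\le T$ with $\alpha<\varrho_t\le2\alpha$. For $t\in I$ in epoch $k$, let $b_t=b_f$, where $f\in\F_{t_k}$ attains $\varrho_t$. Use the filter with $v=\alpha\sqrt{Y_\theta/(dc)}$.

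Consider $\sum_{j<t}w_j\min\{b_t(z_j)^2/\alpha^2,1\}$. The steps before $t_k$ are controlled by~\eqref{eq:past}. The remaining steps contribute at most $H/\alpha$, because $t$ is early and $|b_t(z_j)|\le\varrho_j$. So Lemma~\ref{lem:count}(I) bounds $\sum_Iw_t$, while~\eqref{eq:drop} bounds $\sum_I(1-w_t)$. Together they give
\[
\alpha|I|\lesssim d\Big(\frac{cv}\alpha+\sqrt{cZ_\theta}+\frac{\epsilon^2T}\alpha+H\Big)+\frac{\alpha Y_\theta}v
\lesssim\sqrt{dcY_\theta}+d\sqrt{cZ_\theta}+dH+\epsilon\sqrt d\,T.
\]
Errors below the smallest such $\alpha$ contribute $\Oh(1+\epsilon\sqrt d\,T)$ to $R$. Summing over the $\Oh(\ell)$ scales shows that, for both values of $\theta$,
\[
\bar R\lesssim\ell\big(\sqrt{dcY_\theta}+d\sqrt{cZ_\theta}+dcH+\epsilon\sqrt d\,T\big).
\]
For $\theta=0$, the term $\ell d\sqrt{cZ_0}$ is at most a small multiple of $\bar R+\sqrt{cY_0}$ plus $\Oh(\ell^2d^2cB)$. For $\theta=1$, \eqref{eq:Y} introduces the term $\ell\sqrt{dcBH\bar R}$, which is at most a small multiple of $\bar R$ plus $\Oh(\ell^2dcBH)$. Taking the better choice,
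\[
\bar R\lesssim\ell\big(\sqrt{dcY_0}+dcH+\epsilon\sqrt d\,T\big)+\ell^2dcB\min\{d,H\}.
\]
The theorem follows from~\eqref{eq:Y}, $c\le T$ and Lemma~\ref{lem:reduce}.\qed

\subsection{Proof of Theorem~\ref{thm:kernel}}
We use choice (a) and the block tests. Write $\Gamma=\Gamma_\lambda$ and $\beta=c+(\epsilon^2T+\lambda\Lambda^2)/B$. We may assume $\Gamma\beta B\le T$, since otherwise the bound exceeds $T$.

Fix an epoch with $t_k\le T$ and a candidate $f\in\F_{t_k}$. For each block $i$ before $t_k$, let
\[
A_i=\frac1B\sum_{j\text{ in block }i}|b_f(z_j)|,\qquad m_i=\min\{1,A_i\},\qquad\Psi=\sum_im_iA_i.
\]
Consider the block test with $g=g_f$. Within block $i$,
\[
\sum_j\iota_j|b_f(z_j)|\ge B\int_0^{A_i}\min\{1,u\}\,du\ge Bm_iA_i/2.
\]
In that block the weights $\iota_j^2$ increase to $m_i^2$. The process $\gamma V_f(s_j)$ has upward drift at most $3+|b_f(z_j)|$. Lemma~\ref{lem:drift} and $r_j\in[0,1]$ therefore give
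\[
\sum_{j<t_k}\iota_j^2\sigma_j^2(f)\lesssim B^2\sum_im_i^2(1+A_i)+B^2c\lesssim B^2(\Psi+c).
\]
Also $\sum_{j<t_k}\iota_j\le\sqrt{TB\Psi}$. So~\eqref{eq:test} reads $\mu B\Psi\lesssim\mu^2B^2(\Psi+c)+\mu\epsilon\sqrt{TB\Psi}+c$. Taking $\mu$ to be a small constant times $1/B$ proves $\Psi\lesssim\beta$.

For a block $i$ in epoch $k$, sum over its early steps $t\le T$ to define
\[
\phi_i=\frac1B\sum_t\sign(b_{\hat f_k}(z_t))\,\Kk_{z_t},\qquad E_i=\langle b_{\hat f_k},\phi_i\rangle_{\Hk}\in[0,21H/B].
\]
Then $R=B\sum_iE_i$. By Cauchy--Schwarz, $\sum_i\phi_i\otimes\phi_i\preceq B^{-1}\sum_{t\le T}\Kk_{z_t}\otimes\Kk_{z_t}$.

Suppose $E_i>\alpha$, and sum $\min\{\langle b_{\hat f_k},\phi_j\rangle^2/\alpha^2,1\}$ over the blocks $j<i$. For blocks in earlier epochs, $|\langle b_{\hat f_k},\phi_j\rangle|\le A_j$, where $A_j$ is computed for $f=\hat f_k$. These blocks contribute at most $(\alpha^{-2}+\alpha^{-1})\Psi$. Blocks in the same epoch contribute at most $H/(B\alpha)$, since block $i$ contains an early step.

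Apply Lemma~\ref{lem:count}(II) with norm bound $2\Lambda$, and with $n$ a large constant times $\beta/\alpha^2+(\beta+H/B)/\alpha$. As $n\alpha^2\ge4\lambda\Lambda^2/B$, the log-determinant is at most $\Gamma$. Thus
\[
\alpha\,|\{i:E_i>\alpha\}|\lesssim\Gamma(\beta/\alpha+\beta+H/B).
\]
There are $\Oh(T/B+T/H+c)=\Oh(T/B)$ blocks. Sum over dyadic $\alpha\ge\alpha_0:=\sqrt{\Gamma\beta B/T}$ and use $\alpha_0\le1$ to get
\[
R\lesssim T\alpha_0+\ell\,\Gamma(B\beta/\alpha_0+H)\lesssim\ell\big(\sqrt{\Gamma\beta BT}+\Gamma H\big).
\]
Lemma~\ref{lem:reduce} and $\VT\lesssim BT$ give the stated bound. If $B\ge H$, then $H(\Gamma+c)\le2\Gamma\beta B\le2\sqrt{\Gamma\beta BT}$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:average}]
We may assume $S\le T$. The functions $HJ+h-\sup h$ and $HJ+h-\inf h$ are a subsolution and a supersolution of the discounted optimality equation. So $V_*$ lies between them, and $|J-(1-\gamma)V_*|\le S/H$. Hence
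\[
TJ-\sum_{t\le T}r_t\le\regret(T)+H+ST/H.
\]
Use Theorem~\ref{thm:main} with $H=\max\{1,\sqrt{ST/(dc)}\}$, or Theorem~\ref{thm:kernel} with $H=\max\{1,\sqrt{ST}/D\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We give one family for each term and use whichever has the larger bound. For a family $M_1,\dots,M_N$, let $\T_j$ be the Bellman operator of $M_j$ and let $f_j$ be its fixed point. Take $\F=\{f_i\}_i$ and $\G=\{\T_jf_i\}_{i,j}$, so that (A1)--(A3) hold. By~\eqref{eq:gaps}, it suffices to bound $\E\sum_{t\le T}\Delta_t$ from below.

Both families repeat rounds of a fixed length at most $3H$. A round ends with $\lceil H\rceil$ steps that each pay the same reward, stored in the state. No other step pays anything. We use $A:=\sum_{t=0}^{\lceil H\rceil-1}\gamma^t\ge H/2$ and $\gamma^H\ge1/4$.

\paragraph{The first term.} A round starts with a choice among $d$ arms, and the outcome of the chosen Bernoulli arm is the stored reward. In $M_j$, arm $j$ has mean $1/2+u$ and the others have mean $1/2$. The functions in an eluder sequence are distinct, so its length is at most $|\F|=d$. A wrong arm has $\Delta_t=\gamma Au\ge Hu/4$. By \citet[Theorem 5.1 and its proof]{auer}, there is a $u$ for which every algorithm has bandit regret $\Omega(\min\{K,\sqrt{dK}\})$ over $K$ rounds for some $j$. With $K=\lfloor T/(3H)\rfloor$ we obtain $\Omega(\min\{T,\sqrt{dHT}\})-\Oh(H)$.

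\paragraph{Parameters for the second term.} For a large absolute constant $C_1$, put
\[
q=\Big\lfloor\frac d{C_1\ln^2(2d)}\Big\rfloor,\qquad L=\min\Big\{q-1,\Big\lfloor\frac H{C_1\ln(2d)}\Big\rfloor\Big\}.
\]
If $L<16$, then $\min\{d,H\}\lesssim\ln^2(2d)$. The first family then suffices, because $\min\{T,dH\}\le\min\{T,\sqrt{dHT}\}$. Otherwise set
\[
N=qL,\qquad P=\lceil\log_2L\rceil,\qquad m=1+\lceil3q\ln N\rceil,\qquad u_k=2^{-k-1}.
\]
Then $P(L+1)\le H$, $L\le H/4$ and $u_P\le4/L\le1/4$. Write $[N]=\{1,\dots,N\}$.

For each $a\in[N]$ we choose pairwise disjoint sets $S(a,1),\dots,S(a,L)\subseteq[N]\setminus\{a\}$, each of size $L$, such that
\begin{align}
\text{for any $m$ distinct pairs $(a,l)$, the union of their sets misses fewer than $m$ elements of $[N]$.}\label{eq:disperse}
\end{align}
To see that this is possible, choose the sets uniformly at random, independently for different $a$. Fix $m$ pairs and $m$ elements. Each of the $mL$ draws avoids these elements with conditional probability at most $1-(m-1)/N$. So all draws avoid them with probability at most $e^{-m(m-1)/q}\le N^{-3m}$. There are fewer than $N^{3m}$ choices of pairs and elements. Let $S^+(a,l)=S(a,l)\cup\{a\}$.

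\paragraph{The MDPs.} Before its payment steps, a round has $P$ phases of $L+1$ steps each. The state records the time within the round, the current corridor, a running sum of coin tosses, and a vector of \emph{tickets} $X\in\{0,\frac12,1\}^N$. All tickets equal $1/2$ when a round starts. Phase $k$ of $M_j$ runs as follows.
\begin{itemize}
\item In the first step the learner chooses $a\in[N]$. It enters corridor $a$ with probability $(1+X_a)/2$, and an idle corridor otherwise. All tickets are then reset to $1/2$.
\item In each of the next $L$ steps, actions are irrelevant and a $\{0,1\}$-valued coin is added to the sum. The coin has mean $1/2+u_k$ in corridor $j$. In the last phase it also has this mean at step $l$ of corridor $a$ if $j\in S(a,l)$. All other coins are fair.
\item If $k<P$, then at step $l$ of corridor $a$, each ticket $X_i$ with $i\in S(a,l)$ is independently redrawn from $\{0,1\}$. Its mean is $1/2+4/L$ if $i=j$, and $1/2$ otherwise.
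\end{itemize}
The stored reward is the final sum divided by $PL$. Informally, many corridors contain one step that benefits hypothesis $j$. This keeps the eluder dimension small. But the benefit is paid as a slightly biased ticket, which reveals almost nothing about $j$.

\paragraph{Optimal play.} All rounds have the same length and payment times, so optimal play maximizes the expected final sum. We claim that in $M_i$ it always chooses $a=i$. We also claim that, from the start of phase $k$, its expected gain over fair coins is
\[
\frac{1+X_i}2Lu_k+\frac34L\sum_{k'>k}u_{k'}.
\]
Use backward induction on $k$. Choosing $i$ attains this value, since ticket $i$ is not redrawn in corridor $i$. In any other corridor, $i$ belongs to at most one set $S(a,l)$. That step gains $u_P$ if $k=P$, and $\frac4L\cdot\frac{Lu_{k+1}}2=u_k$ if $k<P$. This is less than $Lu_k/2$, which proves both claims. In particular, a wrong choice in the first phase has
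\begin{align}
\Delta_t\ge\frac14\cdot\frac A{PL}\Big(\frac34L-1\Big)u_1\ge\frac H{64P}.\label{eq:wrong}
\end{align}

\paragraph{The eluder dimension.} Let $M_j$ be the true MDP. The residual of $f_j$ is zero. For $i\ne j$, the residual $b_i=(\T_i-\T_j)f_i$ vanishes outside the non-idle corridors. The function $V_{f_i}$ does not depend on ticket $j$. So the calculation above shows that, at step $l$ of corridor $a$ in phase $k$,
\[
b_i=\beta_{k,l}\big(\one\{i\in S^+(a,l)\}-\one\{\text{this coin is biased in }M_j\}\big),\qquad
\beta_{k,l}=\gamma^{n(k,l)}\frac{Au_k}{PL}.
\]
Here $n(k,l)$ is the number of steps until payment begins.

Take an eluder sequence and keep its entries from one phase. Within a phase, the values $\beta_{k,l}^2$ differ by a factor at most $\gamma^{-2L}\le16/9<2$. So each function is nonzero on at most one earlier point. Greedy coloring splits the entries into two subsequences in which each function vanishes on all earlier points. Within such a subsequence, the indices $i$ are distinct and so are the pairs $(a,l)$.

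Fewer than $2m$ of its entries have a fair coin. Otherwise the first $m$ of their pairs and the last $m$ of their indices would contradict~\eqref{eq:disperse}. At most $L+2$ entries have a biased coin, since every later index among them lies in the set $S^+$ of the first. The whole sequence thus has length at most $2P(2m+L+2)\lesssim q\ln^2(2d)$. This is at most $d$ if $C_1$ is large.

\paragraph{Information.} Let $M_0$ have only fair coins and fair ticket draws. Let $M_j'$ be $M_j$ with fair coins in corridor $j$. Denote the laws of the first $K$ rounds by $\mathbb P_0$, $\mathbb P_j$ and $\mathbb P_j'$. Let $\mathcal E_j$ be the event that $j$ is never chosen at the start of a phase in these rounds. Then $\mathbb P_j(\mathcal E_j)=\mathbb P_j'(\mathcal E_j)$ and $\sum_j\mathbb P_0(\mathcal E_j^c)\le KP$.

In any one phase, at most $L^2$ indices $j$ have a draw whose law differs between $M_0$ and $M_j'$. Each has one such draw, with bias at most $4/L$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$ for $0\le x\le1/4$. The chain rule therefore gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j')\le64KP$. By Pinsker's and Jensen's inequalities,
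\[
\frac1N\sum_j\mathbb P_j(\mathcal E_j)\ge1-\frac{KP}N-\sqrt{\frac{32KP}N}\ge\frac12
\qquad\text{for}\quad K=\Big\lfloor\min\Big\{\frac T{3H},\frac N{200P}\Big\}\Big\rfloor.
\]
By~\eqref{eq:wrong}, some $M_j$ has $\E\sum_{t\le T}\Delta_t\ge KH/(128P)$. Finally, $N\gtrsim d\min\{d,H\}/\ln^4(2d)$ and $P\lesssim\ln(2d)$.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}
We may assume $d,c\le K$. Put $B=1$ and $\epsilon=1/T$. For a power of two $M$, \emph{stage $M$} consists of the steps, in all episodes, that have $m\in[M,2M)$ steps left. We now test pairs $(f,f')\in\F^2$, using the difference $f(z_t)-r_t-V_{f'}(s_{t+1})$ and the residual $b=f-g_{f'}$. For each stage, each $g\in\G$ and each $\mu$, the stake is $\mu\sign((f-g)(z_t))$ in that stage and zero elsewhere.

A pair is \emph{active} in stage $M$ if $\|f-f'\|_\infty\le100d/M$ and none of its scores for that stage has exceeded $c$. Before each episode, choose $f_0=0,f_1,\dots,f_H$ to maximize $V_{f_H}$ at the initial state, subject to $(f_m,f_{m-1})$ being active in the stage of $m$. With $m$ steps left, act greedily for $f_m$.

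\paragraph{The true values remain feasible.} The idea that value functions vary slowly with $m$ is from \citet{zhang24}. Let $f_m^*\in\F$ approximate $Q_m$, with $f_0^*=0$, and put $D_j=f_j^*-f_{j-1}^*$. The $Q_j$ increase with $j$, so $\sum_j|D_j(z)|\le3$ for all $z$. Let $\tau=\|Q_m-Q_{m-1}\|_\infty$, and suppose $\tau>8/T$. Since $\T$ is nonexpansive, each $j\le m$ has a point $\zeta_j$ with $|D_j(\zeta_j)|>\tau/2$. At least $m/2$ of these indices satisfy $\sum_{i\le m}|D_j(\zeta_i)|\le6$. Lemma~\ref{lem:count}(I), with $\alpha=\tau/2$ and $n=12/\tau$, gives $\tau\le96d/m$. In either case $\|D_m\|_\infty\le100d/m$. As in Lemma~\ref{lem:test}, the pairs $(f_m^*,f_{m-1}^*)$ pass all tests, and active pairs satisfy~\eqref{eq:test}.

\paragraph{Past errors.} Take a pair that is active in stage $M$, and let $A$ be the sum of $|b(z_j)|$ over the past steps of that stage. Within an episode, $V_{f'}(s_j)$ has upward drift at most $100d/M+|b(z_j)|+\epsilon$. Apply Lemma~\ref{lem:drift} with $\omega_j$ the indicator of the stage, treating each reset as an extra step of weight zero. The stage has at most $KM$ steps, so the total variance is $\Oh(dK+A+c)$. By Lemma~\ref{lem:conc}(II), the rewards add variance $\Oh(K+c)$. Thus~\eqref{eq:test} gives $\mu A\lesssim\mu^2(dK+A)+c$, and hence $A\lesssim\sqrt{dcK}$.

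\paragraph{Regret.} Let $\varrho_t$ be the largest $|b(z_t)|$ among the pairs that were active in the stage of $t$ when the episode began. Call $t$ early if the preceding $\varrho_j$ in its episode sum to at most $1$. Let $R_k\le4$ be the sum of $\varrho_t$ over the early steps of episode $k$. Unrolling as in Lemma~\ref{lem:reduce} bounds the regret of this episode by $2\E^kR_k+(H+1)\epsilon$. So the total regret is $\Oh(\sum_kR_k+c)$.

Fix a stage and a dyadic $\alpha\ge1/T$. Apply Lemma~\ref{lem:count}(I) with $w_t=1$ and $n=\Oh(\sqrt{dcK}/\alpha)$. It shows that the early steps with $\alpha<\varrho_t\le2\alpha$ contribute $\Oh(d\sqrt{dcK})$ to $\sum_kR_k$. Smaller errors contribute $\Oh(1)$ in total. Summing over $\Oh(\ell)$ stages and $\Oh(\ell)$ scales completes the proof.\qed

\end{document}
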